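\documentclass[3p,11pt,authoryear]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\A}{\mathbf{A}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{note}{Note}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Rank reversal by near-copies: a logarithmic threshold\\ for equivariant prioritization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether priorities derived from a pairwise comparison matrix can be made insensitive to the addition of near-copies of the alternatives. We consider all equivariant methods, namely those that commute with relabeling and rescaling the alternatives. They include the eigenvector, geometric mean and Sinkhorn methods. For every $\eps>0$ we construct a matrix, and near-copies whose judgments are accurate within a factor $e^{\eps}$, such that all equivariant methods reverse the ranks of the same two alternatives. We then locate the threshold of this phenomenon. Suppose that the enlarged matrix has order at most $N$ and triad products in $[e^{-t},e^{t}]$, with $t>0$ fixed. As $N\to\infty$, the least worst-case change in a log-ratio of weights tends to zero if and only if $\eps\log N\to0$. It tends to its trivial bound $2t$ if and only if $\eps\log N\to\infty$. Finally, we replace the uniform marginals of the Sinkhorn method by the solution of an entropic transport problem. The resulting method is equivariant, Pareto efficient and unaffected by exact copies, and the effect of near-copies on it vanishes whenever $\eps\log N\to0$.
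\end{abstract}

\end{frontmatter}

\section{Introduction}

The list of alternatives in a decision problem is seldom fixed by the problem itself. A supplier may submit two almost identical offers, and a project may be entered in several variants. Such repetitions bring little new information, and one would like them to have little effect on how the other alternatives are ranked.

\citet{BeltonGear1983} showed that the Analytic Hierarchy Process can reverse a ranking when a copy of an alternative is added. The reply that copies and near-copies should be removed beforehand \citep{Saaty1987} was criticized by \citet{Dyer1990}. The reversal found by Belton and Gear arises when criteria are aggregated, and multiplicative aggregation avoids it \citep{BarzilaiGolany1994}. However, if judgments are inconsistent, a copy can reverse a ranking one step earlier, when weights are derived from a single matrix. This earlier step is our subject.

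Optimal transport suggests where the problem comes from. \citet{BrunelliLorenzini2026} regarded a pairwise comparison matrix as the kernel of an entropy-regularized transport problem. They obtained a prioritization method from its Sinkhorn scaling and proved that it has seven properties, Q1--Q7. In their problem each alternative carries one unit of mass, so an alternative that is listed twice counts twice. Yet the marginals of a transport problem can be chosen freely. It is then natural to ask whether some other marginals, or some entirely different method with the same properties, would neutralize near-copies.

Related questions have been studied in several fields. \citet{FurtadoJohnson2026} discuss when efficient vectors preserve rankings as alternatives are added or deleted. In voting theory, \citet{Tideman1987} introduced independence of clones, and \citet{Delemazure2026} showed that some well-known rules with this property lose it for approximate clones. The equilibrium ratings of \citet{BalduzziEtAl2018} ignore exact copies, but equilibrium ratings are not uniformly continuous \citep{FiniteSample2026}. \citet{ProcacciaEtAl2025} made the Bradley--Terry estimator robust to one approximate clone, using Euclidean features of the alternatives and a tolerance that may depend on the instance. The idea that similar points should share their mass also underlies the maximum diversity of \citet{LeinsterMeckes2016} and the clone-robust weights of \citet{BerriaudWattenhofer2025} and \citet{BerriaudEtAl2026}. To our knowledge, these works leave open what an arbitrary prioritization method can achieve.

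In this paper we address this question for all methods that commute with relabeling (Q4) and rescaling (Q7), which we call equivariant. There are three results.
\begin{itemize}
\item No equivariant method avoids rank reversal by near-copies, however accurate they are, and one counterexample serves for all methods (Theorem~\ref{thm:universal}). With all entries in $[1/9,9]$ and sufficiently many alternatives, a ratio of two weights can be forced to move from almost $9$ to almost $1/9$.
\item For $N$ alternatives and a fixed bound on inconsistency, the critical accuracy has order $1/\log N$ (Theorem~\ref{thm:threshold}). The effect of much more accurate near-copies can be made negligible. Against much less accurate ones, no equivariant method is asymptotically better in the worst case than the geometric mean.
\item With suitable marginals, the Sinkhorn method keeps Q1--Q7, is efficient, ignores exact copies and is stable in the whole range below this threshold (Theorem~\ref{thm:method}). Its stability bound and running time depend on the inconsistency of the matrix.
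\end{itemize}
We do not determine the exact rate at which the optimal effect vanishes below the threshold.

Section~\ref{sec:pairwise} recalls what we need about pairwise comparisons and defines near-copies. Section~\ref{sec:OT} introduces weights with general marginals. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusions} discusses their scope. The proofs are collected in the Appendix.

\section{Pairwise comparisons}
\label{sec:pairwise}

A \emph{pairwise comparison matrix} on a finite set $X$ of alternatives is a positive matrix $\A=(a_{ij})_{i,j\in X}$ with $a_{ij}a_{ji}=1$. It is \emph{consistent} if $a_{ij}=w_i/w_j$ for some positive vector $\w$. Logarithms are natural, functions act on vectors componentwise, and $\osc(v)=\max_i v_i-\min_i v_i$.

\subsection{Priority vector}

A \emph{prioritization method} assigns a positive vector $\w(\A)$ to every pairwise comparison matrix of every order. Only ratios of weights matter. \citet{BrunelliLorenzini2026} consider the following properties.
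\begin{itemize}
\item[Q1:] $\w(\A)$ is unique up to a positive factor.
\item[Q2:] $\w(\A)$ can be approximated to any accuracy in polynomial time.
\item[Q3:] If $a_{ij}=v_i/v_j$ for all $i,j$, then $\w(\A)\propto\mathbf v$.
\item[Q4:] $\w(\mathbf P\A\mathbf P^\top)\propto\mathbf P\w(\A)$ for every permutation matrix $\mathbf P$.
\item[Q5:] $\w(\A^\top)\propto1/\w(\A)$.
\item[Q6:] The ratios of the weights are continuous in $\A$.
\item[Q7:] $\w(\mathbf D\A\mathbf D^{-1})\propto\mathbf D\w(\A)$ for every positive diagonal matrix $\mathbf D$.
\end{itemize}
A method is \emph{equivariant} if it satisfies Q4 and Q7. The first says that the names of the alternatives are irrelevant, and the second that the units in which they are presented are irrelevant. The eigenvector, geometric mean and Sinkhorn methods are all equivariant.

A vector $\w$ is \emph{efficient} for $\A$ if no positive $\mathbf v$ satisfies $|a_{ij}-v_i/v_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, with at least one strict inequality. \citet{BlanqueroEtAl2006} proved that this holds if and only if the digraph with an arc $i\to j$ whenever $w_i/w_j\ge a_{ij}$ is strongly connected.

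\subsection{Consistency}

We measure inconsistency by the worst triad,
\[
T(\A)=\max_{i,j,k}\,\bigl|\log(a_{ij}a_{jk}a_{ki})\bigr|.
\]
Thus $T=-\log(1-K)$, where $K$ is the index of \citet{DuszakKoczkodaj1994}. The disagreement between two columns is measured by their Hilbert projective distance,
\[
d_{\A}(j,k)=\max_{i,l}\,\log\frac{a_{ij}a_{lk}}{a_{ik}a_{lj}}=\osc\bigl(\log a_{\bullet j}-\log a_{\bullet k}\bigr).
\]
This is a pseudometric on $X$, unchanged by transposition and by diagonal similarity. It equals the oscillation of $i\mapsto\log(a_{ij}a_{jk}a_{ki})$, a function that vanishes at $i=j$. Hence
\begin{equation}
\label{eq:diameter}
T(\A)\le\max_{j,k}d_{\A}(j,k)\le2T(\A).
\end{equation}

\subsection{Near-copies}

\begin{definition}
Let $\A$ and $\A'$ be pairwise comparison matrices on $X$ and $X'\supseteq X$, and let $\eps\ge0$. We call $\A'$ an \emph{$\eps$-extension} of $\A$ if it agrees with $\A$ on $X$ and there is a map $\rho:X'\to X$ such that
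\begin{equation}
\label{eq:near}
\rho(i)=i\quad\forall i\in X,\qquad\bigl|\log a'_{ij}-\log a_{\rho(i)\rho(j)}\bigr|\le\eps\quad\forall i,j\in X'.
\end{equation}
The \emph{effect} of the extension on a method $\w$ is
\[
E_{\w}(\A,\A')=\max_{i,k\in X}\left|\log\frac{w_i(\A')}{w_k(\A')}-\log\frac{w_i(\A)}{w_k(\A)}\right|.
\]
\end{definition}

No old judgment is changed, and each new alternative $i$ is a near-copy of $\rho(i)$. Exact copies correspond to $\eps=0$. Since $\rho$ is onto, \eqref{eq:near} gives
\begin{equation}
\label{eq:distortion}
\bigl|d_{\A'}(j,k)-d_{\A}(\rho(j),\rho(k))\bigr|\le4\eps\quad\forall j,k\in X'.
\end{equation}

For an equivariant method, any positive effect produces a rank reversal. Indeed, suppose that $\log(w_i/w_k)$ moves from $y$ to $y'\ne y$. Rescale $i$ and its near-copies by $e^{-(y+y')/2}$. This changes neither $\eps$ nor $T$, and by Q7 the two log-ratios now have opposite signs.

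\section{Optimal transport theory}
\label{sec:OT}

For probability distributions $\mu,\nu$ on $X$, let
\[
W_{\A}(\mu,\nu)=\min_{\pi}\sum_{j,k}\pi_{jk}\,d_{\A}(j,k),
\]
where $\pi$ ranges over the transport plans with marginals $\mu$ and $\nu$. This is a jointly convex pseudometric. We write $\KL$ for the Kullback--Leibler divergence and $\TV(\mu,\nu)=\frac12\sum_j|\mu_j-\nu_j|$. Pinsker's inequality states that $\KL\ge2\TV^2$.

Given $\mu$, there are positive vectors $\mathbf b,\mathbf c$, unique up to $(\mathbf b,\mathbf c)\mapsto(\gamma\mathbf b,\mathbf c/\gamma)$, such that
\begin{equation}
\label{eq:scaling}
b_i\sum_j a_{ij}c_j\mu_j=1\quad\forall i,\qquad c_j\sum_i\mu_ib_ia_{ij}=1\quad\forall j.
\end{equation}
On the support of $\mu$ this is the theorem of \citet{Sinkhorn1967}, and the equations then determine the remaining components. The matrix $(\mu_ib_ia_{ij}c_j\mu_j)$ is the entropy-regularized optimal plan from $\mu$ to itself with kernel $\A$. We associate two weight vectors with $\mu$:
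\[
w^{S}_i(\A,\mu)=\sqrt{c_i/b_i},\qquad w^{G}_i(\A,\mu)=\prod_j a_{ij}^{\mu_j}.
\]
For uniform $\mu$, the first is the Sinkhorn vector of \citet{BrunelliLorenzini2026} and the second is the geometric mean vector.

We use the contraction theorem of \citet{Birkhoff1957} in the following form. If $\mathbf P$ is a positive rectangular matrix with $p_{ij}p_{lk}\le e^{\Delta}p_{ik}p_{lj}$ for all indices, then for all real vectors $f,g$,
\begin{equation}
\label{eq:birkhoff}
\osc\bigl(\log\mathbf Pe^{f}-\log\mathbf Pe^{g}\bigr)\le\tanh(\Delta/4)\,\osc(f-g).
\end{equation}
The next lemma says that both weight vectors are controlled by the cost of moving the marginal. We write $\rho_*\mu'$ for the image of $\mu'$ under $\rho$.

\begin{lemma}
\label{lem:weights}
Let $\A,\A',\rho$ satisfy \eqref{eq:near}, where $\A'$ need not agree with $\A$ on $X$. Let $\mu,\mu'$ be distributions on $X,X'$, and put $W=W_{\A}(\mu,\rho_*\mu')$. Then, with oscillations taken over $X$,
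\begin{align*}
\osc\bigl(\log\w^{G}(\A',\mu')-\log\w^{G}(\A,\mu)\bigr)&\le2\eps+W,\\
\osc\bigl(\log\w^{S}(\A',\mu')-\log\w^{S}(\A,\mu)\bigr)&\le2e^{3T(\A)}(\eps+W).
\end{align*}
\end{lemma}

\section{Rank reversal by near-copies}
\label{sec:results}

We begin with the reason why the usual methods already fail for exact copies.

\begin{proposition}
\label{prop:smooth}
Suppose that a method is equivariant and that its weight ratios are differentiable at the all-ones matrix of order $4$. Then adding one exact copy reverses its ranking of two alternatives for some matrix of order $3$.
\end{proposition}

We will see that giving up differentiability is enough to handle exact copies. It is not enough for near-copies. The following result assumes no regularity at all.

\begin{theorem}
\label{thm:universal}
Let $\eps>0$, and let $q\ge2$ and $h\ge1$ be integers. There are a pairwise comparison matrix $\A$ of order $n=(q+1)q^{h-1}$, an $\eps$-extension $\A'$ of order $(q+1)(n-1)$, and two alternatives $o,p$ of $\A$, such that every equivariant method satisfies
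\[
\log\frac{w_p(\A)}{w_o(\A)}=\frac{h\eps}{2}\cdot\frac{q-1}{q+1}=-\log\frac{w_p(\A')}{w_o(\A')}.
\]
Moreover, $T(\A')\le(h+3)\eps/2$, and $|\log a'_{ij}|\le(h+2)\eps/2$ for all $i,j$.
\end{theorem}

For instance, take $\eps=2\log9/(h+2)$, so that all entries lie in $[1/9,9]$. As $q$ and $h$ grow, the tolerance $\eps$ tends to zero, while $w_p/w_o$ tends to $9$ before the extension and to $1/9$ after it.

The idea of the proof is that each of the two matrices has a cyclic symmetry in suitable units, and this symmetry dictates the ratio $w_p/w_o$. The two symmetries dictate different values. The construction is a finite analogue of the nonvanishing of the bounded Euler class for group actions on the circle \citep{Ghys1987}, although the proof does not use that theory.

\begin{note}
Neither Q4 nor Q7 can be dropped. The method $w_i=a_{i1}$ satisfies Q3 and Q7, and appending alternatives has no effect on it. The method $w_i=(\max_ja_{ij}\,\min_ja_{ij})^{1/2}$ satisfies Q3 and Q4, and every $\eps$-extension has effect at most $2\eps$ on it.
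\end{note}

\subsection{The threshold}

The matrices of Theorem~\ref{thm:universal} are large when the effect is much greater than $\eps$. To see whether they have to be, we consider the best guarantee that an equivariant method can offer:
\[
\Omega(N,\eps,t)=\inf_{\w\text{ equivariant}}\ \sup_{\A,\A'}E_{\w}(\A,\A').
\]
The supremum is over all pairs in which $\A'$ is an $\eps$-extension of $\A$, has order at most $N$, and satisfies $T(\A')\le t$. For the geometric mean, $\log(w_i/w_k)-\log a_{ik}$ is an average of logarithms of triad products. This gives the trivial bound $\Omega\le2t$.

\begin{theorem}
\label{thm:threshold}
Let $N\ge6$ and $\eps,t>0$, and put $\tau=(\eps\log N)/t$ and $\Omega=\Omega(N,\eps,t)$. Then
\begin{align}
\tfrac19\min\{\tau,1\}\ &\le\ \frac{\Omega}{t}\ \le\ 6\sqrt{\tau},\label{eq:small}\\
e^{-4\tau}\ &\le\ 2-\frac{\Omega}{t}\ \le\ 6e^{-\tau/2}+6\,\frac{1+\log\log N}{\log N}.\label{eq:large}
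\end{align}
In particular, as $N\to\infty$, we have $\Omega/t\to0$ if and only if $\tau\to0$, and $\Omega/t\to2$ if and only if $\tau\to\infty$.
\end{theorem}

The upper bounds on $\Omega$ come from marginals that are uniform on largest separated sets of alternatives. We compare such sets through Hall's marriage theorem, as in a classical construction of Haar measure \citep[Chapter~1]{MilmanSchechtman1986}.

\subsection{Priority vectors}

The marginals used for Theorem~\ref{thm:threshold} depend on $N$, $\eps$ and $t$, and they require a combinatorial search. We now give a rule that has no parameters and is obtained by concave maximization. Let $B(j,r)=\{k:d_{\A}(j,k)\le r\}$, and define
\[
H_r(\mu)=\min_{\nu}\sum_{j:\,\mu_j>0}\mu_j\log\frac{1}{\nu(B(j,r))},\qquad
\HH_{\A}(\mu)=\int_0^\infty H_r(\mu)\,dr,
\]
where $\nu$ ranges over the distributions on $X$. The quantity $H_r(\mu)$ is the value of an entropic transport problem with a free second marginal. It is the least mutual information of a plan that starts from $\mu$ and moves no mass farther than $r$. It can be read as the entropy of $\mu$ when differences of size $r$ are disregarded. It is closely related to the graph entropy of \citet{Korner1973}, and similar integrals appear in the theory of majorizing measures \citep{Talagrand1996}.

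We have $0\le H_r\le\log|X|$, and $H_r=0$ for $r\ge\max d_{\A}$. As a function of $r$, it can change only at the values of $d_{\A}$. As a function of $\mu$, it is an infimum of linear functions, indexed by the positive $\nu$. Hence $\HH_{\A}$ is concave and upper semicontinuous, and it attains its maximum.

\begin{definition}
\label{def:method}
Let $\mu^*$ maximize $\HH_{\A}$. The \emph{adjusted Sinkhorn method} returns $\w^{S}(\A,\mu^*)$, and the \emph{adjusted geometric mean method} returns $\w^{G}(\A,\mu^*)$.
\end{definition}

The key fact is that a nearly optimal marginal is close to an optimal one in transport distance, whatever the number of alternatives.

\begin{lemma}
\label{lem:growth}
If $\mu^*$ maximizes $\HH_{\A}$, then for every distribution $\mu$ on $X$,
\[
W_{\A}(\mu^*,\mu)^3\le12\,T(\A)^2\bigl(\HH_{\A}(\mu^*)-\HH_{\A}(\mu)\bigr).
\]
\end{lemma}

\begin{theorem}
\label{thm:method}
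Both adjusted methods return efficient vectors and satisfy Q1--Q7. Here Q2 means that, for a matrix $\A$ of order $n$, the log-ratios of the weights can be computed within $\eta$ in a number of operations polynomial in $n$, $1/\eta$ and $e^{T(\A)}$. If $\A'$ is an $\eps$-extension of $\A$ of order $N$, then the adjusted geometric mean method satisfies
\begin{equation}
\label{eq:method}
E_{\w}(\A,\A')\le2\eps+5\bigl(T(\A)^2\,\eps\log N\bigr)^{1/3}.
\end{equation}
The adjusted Sinkhorn method satisfies the same bound multiplied by $2e^{3T(\A)}$.
\end{theorem}

In particular, any number of exact copies leaves all ratios of weights unchanged. When $T(\A)\le t$ for a fixed $t>0$, the effect of near-copies vanishes whenever $\eps\log N\to0$. By Theorem~\ref{thm:threshold}, no equivariant method has this guarantee in a wider range.

\subsection{Consistency}

The same optimization problem also measures inconsistency, through its value $I^*(\A)=\max_\mu\HH_{\A}(\mu)$. Unlike an average over triads, this index cannot be lowered by listing an alternative several times.

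\begin{proposition}
\label{prop:index}
The index $I^*$ is continuous and vanishes exactly on consistent matrices. It is invariant under relabeling, transposition and diagonal similarity. Raising all entries to a power $\gamma>0$ multiplies it by $\gamma$. If $\A'$ is an $\eps$-extension of $\A$ of order $N$, then $|I^*(\A')-I^*(\A)|\le4\eps\log N$.
\end{proposition}

\section{Numerical examples}
\label{sec:examples}

\begin{example}
Consider a matrix and its extension by an exact copy of the third alternative:
\[
\A=\begin{pmatrix}1&2&1\\1/2&1&3\\1&1/3&1\end{pmatrix},\qquad
\A'=\begin{pmatrix}1&2&1&1\\1/2&1&3&3\\1&1/3&1&1\\1&1/3&1&1\end{pmatrix}.
\]
For orders $3$ and $4$, the Sinkhorn and geometric mean methods coincide \citep{BrunelliLorenzini2026}. They give $w_1/w_2=(4/3)^{1/3}\approx1.10$ for $\A$ and $w_1/w_2=(4/9)^{1/4}\approx0.82$ for $\A'$.

Any two columns of $\A$ are at distance $\log6$. Hence $\HH_{\A}$ is $\log6$ times the Shannon entropy, and $\mu^*$ is uniform. For $\A'$, the distribution $(1/3,1/3,1/6,1/6)$ is optimal. Both adjusted methods give $w_1/w_2=(4/3)^{1/3}$ for both matrices, and $I^*(\A)=I^*(\A')=\log6\cdot\log3$.
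\end{example}

\begin{example}
Take $q=2$, $h=3$ and $e^{\eps}=1.1$ in Theorem~\ref{thm:universal}. There are $12$ original alternatives and $21$ near-copies. Every equivariant method gives $w_p/w_o=\sqrt{1.1}\approx1.05$ before the extension and $1/\sqrt{1.1}\approx0.95$ after it. With $h=6$ and the same tolerance, the orders are $96$ and $285$, and the ratio moves from $1.1$ to $1/1.1$.
\end{example}

\section{Discussion and conclusions}
\label{sec:conclusions}

Exact copies and near-copies pose different problems. Sensitivity to exact copies can be removed from the Sinkhorn and geometric mean methods by changing the marginals, and Proposition~\ref{prop:smooth} shows that differentiability must be lost in doing so. Sensitivity to near-copies cannot be removed from any equivariant method uniformly in the number of alternatives. This includes procedures that first screen out similar alternatives, provided that the procedure as a whole is equivariant and assigns a weight to every alternative.

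The impossibility should be read together with the threshold. For a fixed bound on inconsistency, forcing an effect of a given size on every equivariant method requires a number of alternatives exponential in $1/\eps$. The bounds concern the worst case, and their constants are too large to be informative about typical small matrices.

Some questions remain open. The exponents $1$ and $1/2$ in \eqref{eq:small} do not match, and for the adjusted methods we proved only the exponent $1/3$. We also treated only complete matrices. For incomplete ones, the distance between columns would have to be defined from the available comparisons.

\appendix

\section{Proofs}

We write $x_{ij}=\log a_{ij}$ and $u=\log\w(\A)$. Primes denote the corresponding objects for $\A'$, and we abbreviate $d_{\A}$ and $\HH_{\A}$ to $d$ and $\HH$. By Q7, replacing $x_{ij}$ with $x_{ij}+v_i-v_j$ replaces $u$ with $u+v$, up to a constant.

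\begin{proof}[Proof of Lemma \ref{lem:weights}]
Let $\bar\mu=\rho_*\mu'$, and let $\pi$ be an optimal plan between $\mu$ and $\bar\mu$. For $i\in X$, the number $\sum_j\mu'_jx'_{ij}$ is within $\eps$ of $\sum_l\bar\mu_lx_{il}$. Moreover,
\[
\osc\Bigl(\sum_l\bar\mu_lx_{\bullet l}-\sum_j\mu_jx_{\bullet j}\Bigr)\le\sum_{j,l}\pi_{jl}\osc(x_{\bullet l}-x_{\bullet j})=W.
\]
This proves the first inequality.

For the second, put $\Delta=2T(\A)$ and $k_{ij}=b_ia_{ij}c_j$. By \eqref{eq:scaling}, every row and every column of $(k_{ij})$ has $\mu$-average $1$. So the vector $\log k_{\bullet j}-\log k_{\bullet l}$ has a nonnegative component and a nonpositive one. Its oscillation is $d(j,l)$, and therefore
\[
|\log k_{ij}-\log k_{il}|\le d(j,l)\le\Delta.
\]
Let $m_i=\sum_lk_{il}\bar\mu_l$ and $K_i=\max_jk_{ij}$. Then $|k_{ij}-k_{il}|\le K_id(j,l)$, so $|m_i-1|\le K_iW$. Both $m_i$ and $1$ are averages of row $i$, and so are at least $e^{-\Delta}K_i$. It follows that $|\log m_i|\le e^{\Delta}W$.

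On $X'$ define
\[
f_i=\log\frac{b'_i}{b_{\rho(i)}},\qquad g_j=\log\frac{c'_j}{c_{\rho(j)}},\qquad p_{ij}=\frac{k_{\rho(i)\rho(j)}\,\mu'_j}{m_{\rho(i)}}.
\]
The matrix $\mathbf P=(p_{ij})$ has unit row sums. The first equation of \eqref{eq:scaling} for $(\A',\mu')$, together with \eqref{eq:near}, gives
\[
\bigl|f_i+\log(\mathbf Pe^g)_i\bigr|\le\zeta:=\eps+e^{\Delta}W.
\]
Apply \eqref{eq:birkhoff} to the nonzero columns of $\mathbf P$ and to the vectors $g$ and $0$. This yields
\[
\osc f\le\tanh(\Delta/4)\osc g+2\zeta.
\]
Transposition preserves $d$ and exchanges $f$ and $g$, so the same inequality holds with $f$ and $g$ exchanged. Hence both oscillations are at most
\[
\frac{2\zeta}{1-\tanh(\Delta/4)}=(1+e^{\Delta/2})\zeta\le2e^{3T(\A)}(\eps+W).
\]
On $X$, the difference of the two log-weight vectors is $(g-f)/2$.
\end{proof}

The next two proofs use the following observation.

\begin{lemma}
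\label{lem:symmetry}
Suppose that the matrix $(x_{ij}-v_i+v_j)$ is invariant under a permutation $\sigma$ of the alternatives. Then, for every equivariant method, $u-v$ is constant on each orbit of $\sigma$.
\end{lemma}

\begin{proof}
By Q7, $u-v$ is a log-weight vector of this matrix. By Q4, $(u-v)\circ\sigma=u-v+\gamma$ for a constant $\gamma$. Summing over all alternatives gives $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
In order $4$, normalize $\sum_iu_i=0$ and let $\Lambda$ be the derivative of $u$ at $x=0$. It commutes with permutations. Let $y$ have entries $y_{12}=-y_{21}=1$ and zeros elsewhere. Exchanging alternatives $1$ and $2$ maps $y$ to $-y$, so $\Lambda y=(\gamma,-\gamma,0,0)^\top$ for some $\gamma$. By Q4 and linearity, $(\Lambda x)_i=\gamma\sum_jx_{ij}$ for every skew-symmetric $x$. Taking $x_{ij}=v_i-v_j$ and using Q7 gives $\gamma=1/4$.

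Now take the matrix of order $3$ with $x_{12}=x_{23}=x_{31}=s$. Lemma~\ref{lem:symmetry} gives $u_1=u_2$. After we add an exact copy of alternative $3$, the first two row sums are $-s$ and $s$. Thus $u'_1-u'_2=-s/2+o(s)$, and the effect is positive for small $s\ne0$. Rescaling as in Section~\ref{sec:pairwise} gives a reversal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Put $\delta=\eps/2$ and $M=h\delta$.

\emph{Step 1: comparisons between words.} Let $C$ be the set of infinite words $i=i_1i_2\ldots$ with $i_1\in\{0,\ldots,q\}$ and $i_s\in\{0,\ldots,q-1\}$ for $s\ge2$. Order it lexicographically. Let $\ell(i,j)$ be the length of the longest common prefix of $i$ and $j$. Define a skew-symmetric function $\kappa$ by
\[
\kappa(i,j)=\delta\max\{h-\ell(i,j),0\}\qquad\text{for }i>j.
\]
If $i>j>k$, then $\ell(i,k)=\min\{\ell(i,j),\ell(j,k)\}$. Hence
\begin{equation}
\label{eq:triads}
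\kappa(i,j)+\kappa(j,k)+\kappa(k,i)=\min\{\kappa(i,j),\kappa(j,k)\}\in[0,M].
\end{equation}

Let $\sigma$ add $1$ modulo $q+1$ to the first letter, and let $v(i)=2Mi_1/(q+1)$. We claim that
\[
\kappa_0(i,j)=\kappa(i,j)-v(i)+v(j)
\]
is invariant under $\sigma$. If $i_1=j_1$, it depends only on the later letters. Otherwise, let $m\in\{1,\ldots,q\}$ be the residue of $i_1-j_1$ modulo $q+1$. Both for $i_1>j_1$ and for $i_1<j_1$ we find $\kappa_0(i,j)=M-2Mm/(q+1)$. This proves the claim.

\emph{Step 2: the original matrix.} Let $X$ consist of the words whose letters after position $h$ are all zero, so that $|X|=n$. Put $x_{ij}=\kappa(i,j)$ on $X$, and let $o=000\ldots$ and $p=q00\ldots=\sigma^q(o)$. By Lemma~\ref{lem:symmetry},
\begin{equation}
\label{eq:before}
u_p-u_o=v(p)-v(o)=\frac{2Mq}{q+1}.
\end{equation}

\emph{Step 3: an approximate symmetry.} Define $\phi:C\to C$ by
\[
\phi(i_1i_2i_3\ldots)=
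\begin{cases}
0\,i_1i_2i_3\ldots&\text{if }i_1<q,\\
(i_2+1)\,i_3\ldots&\text{if }i_1=q.
\end{cases}
\]
This is an increasing bijection, with $\phi(o)=o$ and $\phi(p)=\sigma(o)$. For $i\ne j$, it raises $\ell(i,j)$ by one if $i_1,j_1<q$, lowers it by one if $i_1=j_1=q$, and leaves it equal to zero otherwise. Therefore
\begin{equation}
\label{eq:phi}
|\kappa(\phi(i),\phi(j))-\kappa(i,j)|\le\delta\quad\forall i,j\in C.
\end{equation}

\emph{Step 4: the extension.} Take the $q+1$ sets $X\times\{m\}$, where $m$ is a residue modulo $q+1$, and glue them in a ring by identifying $(p,m)$ with $(o,m+1)$. The resulting set $X'$ has $(q+1)(n-1)$ elements. Since $q+1\ge3$, two of these sets share at most one element. We identify $X$ with $X\times\{0\}$.

The map $\psi(i,m)=\sigma^m(\phi(i))$ is well defined on $X'$, because $\phi(p)=\sigma(\phi(o))$. For $\alpha,\beta\in X'$ put
\[
z_{\alpha\beta}=
\begin{cases}
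\kappa(i,j)-\kappa(\phi(i),\phi(j))&\text{if }\alpha=(i,m)\text{ and }\beta=(j,m)\text{ for some }m,\\
0&\text{otherwise,}
\end{cases}
\]
and
\[
x'_{\alpha\beta}=\kappa(\psi(\alpha),\psi(\beta))+z_{\alpha\beta}.
\]
Then $x'$ is skew-symmetric and agrees with $x$ on $X$. By \eqref{eq:phi} we have $|z_{\alpha\beta}|\le\delta$, so \eqref{eq:triads} gives $T(\A')\le M+3\delta$.

Let $\rho(\alpha)$ be the word $\phi^{-1}(\psi(\alpha))$ with all letters after position $h$ replaced by zero. This map is the identity on $X$. The replacement of letters does not change the values of $\kappa$. By \eqref{eq:phi},
\[
|x'_{\alpha\beta}-x_{\rho(\alpha)\rho(\beta)}|\le|z_{\alpha\beta}|+\delta\le\eps.
\]
So $\A'$ is an $\eps$-extension of $\A$.

The rotation $\sigma'(i,m)=(i,m+1)$ of $X'$ preserves $z$ and satisfies $\psi\circ\sigma'=\sigma\circ\psi$. It therefore preserves
\[
x'_{\alpha\beta}-v(\psi(\alpha))+v(\psi(\beta))=\kappa_0(\psi(\alpha),\psi(\beta))+z_{\alpha\beta}.
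\]
Since $\sigma'(o,0)=(p,0)$, Lemma~\ref{lem:symmetry} gives
\begin{equation}
\label{eq:after}
u'_p-u'_o=v(\sigma(o))-v(o)=\frac{2M}{q+1}.
\end{equation}

\emph{Step 5: rescaling.} Rescale by $e^{-M}$ all words of $X$ that begin with $q$, together with their preimages under $\rho$. This preserves the triads and the extension property. By Q7, it subtracts $M$ from \eqref{eq:before} and \eqref{eq:after}, which become $M(q-1)/(q+1)$ and $-M(q-1)/(q+1)$. The entries of $x$ between a rescaled word and any word that is not rescaled become zero, and its other entries do not change. Hence $|x_{ij}|\le M$ and $|x'_{\alpha\beta}|\le M+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Lower bounds on $\Omega$.} Apply Theorem~\ref{thm:universal} with tolerance $\eps'=\min\{\eps,2t/(h+3)\}$. Whenever the resulting extension has order at most $N$, we obtain
\begin{equation}
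\label{eq:lower}
\Omega\ge h\eps'\,\frac{q-1}{q+1}.
\end{equation}

For \eqref{eq:small}, take $q=2$ and the largest $h$ with $9\cdot2^{h-1}-3\le N$. Then $h\ge1$ and $\log N<\log9+h\log2<3h$. So \eqref{eq:lower} gives $\Omega\ge\min\{(\eps\log N)/9,\,t/6\}$.

For \eqref{eq:large}, take $q=\lfloor\min\{e^{\tau/2},\log N\}\rfloor$. If $q<3$ or $q^3>N$, the right-hand side of \eqref{eq:large} exceeds $2$ and there is nothing to prove. Otherwise, put $L=\log N/\log q$ and $h=\lfloor L\rfloor-2\ge1$. The order of the extension is less than $(q+1)^2q^{h-1}\le q^{h+2}\le N$. Also $2t/(h+3)<2t/L\le\eps$, so $\eps'=2t/(h+3)$. Now \eqref{eq:lower} gives
\[
2-\frac{\Omega}{t}\le\frac{4}{q+1}+\frac{6}{h+3}\le4e^{-\tau/2}+\frac{4}{\log N}+\frac{6\log\log N}{\log N}.
\]

\emph{Upper bounds on $\Omega$.} Fix $0<R\le2t$. Call a set of alternatives \emph{$r$-separated} if its distinct elements are at distance greater than $r$. Let $P(r)$ be the largest size of such a set. Let $\nu_r$ be the average of the uniform distributions on all $r$-separated sets of that size. Consider the method
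\[
\A\mapsto\w^{G}(\A,\mu),\qquad\mu=\frac1R\int_0^R\nu_r\,dr.
\]
It is equivariant, because $\mu$ depends only on $d$ and commutes with relabeling.

Let $\A'$ be an $\eps$-extension of $\A$ of order at most $N$, with $T(\A')\le t$. Let $S\subseteq X$ and $S'\subseteq X'$ be largest $r$-separated sets for $d$ and $d'$, respectively. Since $d'\ge d$ on $X$, the set $S$ is also $r$-separated for $d'$. For $U\subseteq S$, let $\Gamma(U)$ be the set of elements of $S'$ at $d'$-distance at most $r$ from some element of $U$. The sets $U$ and $S'\setminus\Gamma(U)$ are disjoint, and their union is $r$-separated. By the maximality of $|S'|$, we have $|U|\le|\Gamma(U)|$. Hall's theorem now gives an injection of $S$ into $S'$ that moves each element by at most $r$.

Ship mass $1/|S'|$ along each matched pair. This moves the fraction $\theta_r=P(r)/P'(r)$ of the uniform distribution on $S$ into the uniform distribution on $S'$. By \eqref{eq:diameter}, the rest can be moved at unit cost at most $2t$. Averaging over $S$ and $S'$, we obtain
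\[
W_{\A'}(\nu_r,\nu'_r)\le2t-(2t-R)\theta_r\qquad(0\le r\le R).
\]

Put $P(r)=N$ for $r<0$. By \eqref{eq:distortion}, $P'(r)\le P(r-4\eps)$ for all $r\ge0$. Hence
\[
\int_0^R\log\frac{1}{\theta_r}\,dr\le\int_{-4\eps}^{0}\log P(r)\,dr-\int_{R-4\eps}^{R}\log P(r)\,dr\le4\eps\log N=4\tau t.
\]
By Jensen's inequality, the average of $\theta_r$ over $[0,R]$ is at least $e^{-4\tau t/R}$.

Finally, $\w^{G}(\A,\mu)$ is the restriction of $\w^{G}(\A',\mu)$ to $X$. Lemma~\ref{lem:weights}, applied with both matrices equal to $\A'$, bounds the effect by $W_{\A'}(\mu,\mu')$. By convexity,
\[
\Omega\le2t-(2t-R)e^{-4\tau t/R}\le R+\frac{8\tau t^2}{R}.
\]
Taking $R=t$ in the first inequality gives the left-hand side of \eqref{eq:large}. If $\tau\le1/2$, taking $R=t\sqrt{8\tau}$ gives $\Omega\le6t\sqrt\tau$. If $\tau>1/2$, the same bound follows from $\Omega\le2t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
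Put $\Delta=2T(\A)$ and $W=W_{\A}(\mu^*,\mu)$. If $\Delta=0$ then $W=0$, so assume $\Delta>0$. Fix $r\ge0$ and $0<s<1$. Let $\mu_s=(1-s)\mu^*+s\mu$, and let $\nu$ attain $H_r(\mu_s)$. For $j$ in the support of $\mu_s$, let $Q_j$ be $\nu$ conditioned on $B(j,r)$. For $\lambda\in\{\mu^*,\mu\}$, write $\lambda Q=\sum_j\lambda_jQ_j$. Then
\begin{align*}
\sum_j\lambda_j\log\frac{1}{\nu(B(j,r))}&=\sum_j\lambda_j\KL(Q_j\|\nu)\\
&=\sum_j\lambda_j\KL(Q_j\|\lambda Q)+\KL(\lambda Q\|\nu)\\
&\ge H_r(\lambda)+2\TV(\lambda Q,\nu)^2.
\end{align*}
The last step uses Pinsker's inequality and the bound $\KL(Q_j\|\lambda Q)\ge-\log(\lambda Q)(B(j,r))$, which holds because $Q_j$ is supported in $B(j,r)$.

Average these two inequalities with weights $1-s$ and $s$. Since $(1-s)y^2+sz^2\ge s(1-s)(y+z)^2$ for all real $y,z$, the triangle inequality for $\TV$ gives
\[
H_r(\mu_s)\ge(1-s)H_r(\mu^*)+sH_r(\mu)+2s(1-s)\TV(\mu^*Q,\mu Q)^2.
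\]
The kernel $Q$ moves mass by at most $r$, so $W\le2r+\Delta\TV(\mu^*Q,\mu Q)$. For $r\le W/2$, the last term above is therefore at least $2s(1-s)(W-2r)^2/\Delta^2$. Integrating over $r$, we obtain
\[
\HH(\mu^*)\ge\HH(\mu_s)\ge(1-s)\HH(\mu^*)+s\HH(\mu)+s(1-s)\frac{W^3}{3\Delta^2}.
\]
Rearrange, divide by $s$, and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:method}]
\emph{Stability.} Assume only \eqref{eq:near}, and let $N=|X'|$. Let $\mu,\mu'$ be any maximizers of $\HH,\HH'$, and put $\bar\mu=\rho_*\mu'$. By \eqref{eq:distortion}, $B(\rho(j),r)\subseteq B'(j,r+4\eps)$ for $j\in X'$. Using the minimizer for $H_r(\bar\mu)$ as a candidate on $X'$, we get $H'_{r+4\eps}(\mu')\le H_r(\bar\mu)$. Similarly, $\rho(B'(j,r))\subseteq B(j,r+4\eps)$ for $j\in X$. Using the image under $\rho$ of the minimizer for $H'_r(\mu)$, we get $H_{r+4\eps}(\mu)\le H'_r(\mu)$. Integrate over $r$, and use the bound $\log N$ for radii below $4\eps$. This gives
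\begin{equation}
\label{eq:compare}
\HH'(\mu')\le\HH(\bar\mu)+4\eps\log N,\qquad\HH(\mu)\le\HH'(\mu)+4\eps\log N.
\end{equation}
Since $\HH'(\mu)\le\HH'(\mu')$, we have $\HH(\mu)-\HH(\bar\mu)\le8\eps\log N$. By Lemma~\ref{lem:growth},
\[
W_{\A}(\mu,\bar\mu)\le\bigl(96\,T(\A)^2\eps\log N\bigr)^{1/3}\le5\bigl(T(\A)^2\eps\log N\bigr)^{1/3}.
\]
Lemma~\ref{lem:weights} now gives \eqref{eq:method} and its Sinkhorn version.

\emph{Q1 and Q6.} The argument above did not require $\A'$ to agree with $\A$ on $X$. With $\A'=\A$ and $\eps=0$, it shows that the ratios of the weights do not depend on the choice of maximizer. With $X'=X$ and $\eps\to0$, it gives continuity.

\emph{Q3, Q4, Q5 and Q7.} If $a_{ij}=v_i/v_j$, then $\mathbf b=1/\mathbf v$ and $\mathbf c=\mathbf v$ solve \eqref{eq:scaling} for every $\mu$, which gives Q3. All the constructions commute with relabeling, which gives Q4. Transposition and diagonal similarity preserve $d$, and hence the maximizers. The first exchanges $\mathbf b$ and $\mathbf c$, and the second replaces them by $\mathbf D^{-1}\mathbf b$ and $\mathbf D\mathbf c$. This gives Q5 and Q7 for $\w^S$. For $\w^G$, the same conclusions follow directly from its formula.

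\emph{Q2.} Put $\Delta=2T(\A)$, and let $0=r_0<\dots<r_L$ be the values of $d$, so that $L\le n^2$. Then $\HH(\mu)$ is the minimum, over distributions $\nu_0,\ldots,\nu_{L-1}$, of
\[
\sum_{l=0}^{L-1}(r_{l+1}-r_l)\sum_j\mu_j\log\frac{1}{\nu_l(B(j,r_l))}.
\]
Fix $0<\xi\le1/2$ and restrict all components of each $\nu_l$ to be at least $\xi/n$. Mixing with the uniform distribution shows that this raises the minimum by at most $-\Delta\log(1-\xi)\le2\xi\Delta$. The displayed function is linear in $\mu$ and convex in the $\nu_l$. On the restricted simplices its partial derivatives are at most $\Delta n/\xi$ in absolute value. Projected subgradient descent--ascent \citep[Section~5.2]{Bubeck2015} therefore finds a $\xi$-optimal $\hat\mu$ for the restricted problem, in a number of operations polynomial in $n$, $\Delta$ and $1/\xi$.

It follows that $\HH(\mu^*)-\HH(\hat\mu)\le\xi(1+2\Delta)$. By Lemmas~\ref{lem:growth} and~\ref{lem:weights}, a value of $1/\xi$ polynomial in $1/\eta$ and $e^{\Delta}$ makes the resulting error in the log-ratios at most $\eta/2$. Finally, \eqref{eq:scaling} is solved for $\hat\mu$ by alternating its two equations. The oscillation of the logarithmic error is at most $\Delta$ after one step. By \eqref{eq:birkhoff}, each further step multiplies it by at most $\tanh(\Delta/4)$.

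\emph{Efficiency.} Put $y_{ij}=\log(a_{ij}w_j/w_i)$. For both methods there are a nonzero vector $\lambda\ge0$ and an odd, strictly increasing function $F$ such that
\begin{equation}
\label{eq:balance}
\sum_j\lambda_jF(y_{ij})=0\quad\forall i.
\end{equation}
For $\w^G$, take $\lambda=\mu^*$ and $F(y)=y$. The sum then equals $\sum_{j,k}\mu^*_j\mu^*_kx_{jk}=0$. For $\w^S$, note that $b_ia_{ij}c_j=\sqrt{b_ic_i}\sqrt{b_jc_j}\,e^{y_{ij}}$. Subtracting the two equations of \eqref{eq:scaling} at the index $i$ gives \eqref{eq:balance} with $\lambda_j=\mu^*_j\sqrt{b_jc_j}$ and $F=\sinh$.

Suppose that the digraph of \citet{BlanqueroEtAl2006} is not strongly connected. Then some nonempty proper subset $U$ has $y_{ij}>0$ for all $i\in U$ and $j\notin U$. Multiply \eqref{eq:balance} by $\lambda_i$ and sum over $i\in U$. The terms with $j\in U$ cancel, leaving $\sum_{i\in U,\,j\notin U}\lambda_i\lambda_jF(y_{ij})=0$. So $\lambda$ vanishes on $U$ or on its complement. For an index $i$ on the side where it vanishes, the sum in \eqref{eq:balance} has nonzero terms, all of the same sign. This is a contradiction.
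\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
If $\A$ is consistent, then $d=0$ and $\HH=0$. Otherwise, choose $j,k$ with $d(j,k)>0$ and let $\mu$ be uniform on $\{j,k\}$. For $r<d(j,k)/2$, the balls $B(j,r)$ and $B(k,r)$ are disjoint, so $H_r(\mu)\ge\log2$ and $I^*(\A)>0$. The invariances follow from those of $d$. Raising the entries to the power $\gamma$ multiplies $d$, and hence $\HH$, by $\gamma$. Finally, \eqref{eq:compare} gives $|I^*(\A')-I^*(\A)|\le4\eps\log N$ under \eqref{eq:near} alone. This proves the last claim and, with $X'=X$, continuity.
\end{proof}

\end{document}
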